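# Decomposable scoring criteria for DAG and ADMG models: uniqueness and impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based learning of directed acyclic graph (DAG) models relies on scores that are consistent and that decompose into local terms. For acyclic directed mixed graph (ADMG) models, which allow latent confounding, the *m*-connecting imset suggests a score with one local term for each head and its tail. On larger graphs this score has been given an adjustment term that is not of that form. It has been unclear whether other local terms could avoid the adjustment.

In this paper, we show that there is essentially no other choice. On four or more generic Gaussian variables, the local terms of every consistent decomposable DAG score converge, after a common rescaling, to mutual information. Only terms that involve all the variables are exempt, and no continuity, symmetry or score equivalence is assumed. For ADMGs, the terms are likewise forced to be those of the *m*-connecting score. Consequently, a consistent decomposable score for Gaussian ADMG models exists if and only if there are at most five variables. The same threshold holds for multinomial models under a continuity condition. With enough variables, no affine function of the *m*-connecting imset is consistent, even if its coefficients depend on the whole sample. Lastly, we show that the adjustment term cannot be dropped from the *m*-connecting factorization, which answers a question of Andrews, Cooper, Richardson and Spirtes.

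*Keywords:* ADMG models, decomposable score, *m*-connecting imset, mutual information

## 1 Introduction

The standard scores for DAG models have two properties. They are *consistent*, so that in large samples they prefer correct graphs to incorrect ones. They are also *decomposable*: the score is a sum of terms, each computed from the data on one vertex and its parents. Decomposability is what makes search practical:

- local terms can be computed once and shared among graphs;
- a local move changes only a few terms (Chickering, 2002);
- for scores that agree on equivalent graphs, learning becomes linear optimization over characteristic imsets (Hemmecke et al., 2012; Cussens et al., 2017).

ADMG models describe the conditional independences that remain when some variables of a DAG model are hidden (Richardson, 2003). For these models the Bayesian information criterion requires iterative fitting and decomposes only over districts, so exact search must treat entire district subgraphs as units (Chen et al., 2021). The natural counterpart of a vertex and its parents is much smaller, namely a *head* and its *tail* (Richardson, 2009).

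Andrews et al. (2022) introduced the *m*-connecting imset, which extends the characteristic imset to ADMGs. It yields a factorization and a closed-form score with one term for each head. By enumeration, they verified that the factorization characterizes the model on five vertices. For general graphs they added an order-dependent adjustment term and left open whether it is necessary. They also proposed using the imset for a geometric approach to learning.

Hu and Evans (2024a) studied the same imset. They showed that it represents the model when heads have at most two vertices, and that it does not always do so. They also developed a consistent score from a different imset (Hu and Evans, 2024b). Lagrange and Isambert (2024) base a search procedure on the unadjusted terms.

The known failures concern one particular formula. They leave open the possibility that other local terms, built for instance from kernels, divergences or tests, would give ADMGs the kind of score that DAGs have. In this paper we rule this out by determining the limits of all consistent decomposable scores:

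- for DAGs the limit is the log-likelihood, and for ADMGs it is the unadjusted *m*-connecting score (Theorems 3.1 and 3.2);
- such scores exist for ADMGs exactly when there are at most five variables (Theorem 4.1);
- with enough variables, allowing each term to use all of the data does not help (Theorem 4.2).

We also prove that the adjustment term is necessary in the factorization (Theorem 5.1).

Geiger and Heckerman (2002) characterized the parameter priors behind Bayesian scores for Gaussian DAGs. Our hypothesis concerns only how graphs are ranked, and the score need not be Bayesian. There are also axiomatic characterizations of entropy and of logarithmic loss (Faddeev, 1956; Aczél et al., 1974; Jiao et al., 2015). These start from a functional of the distribution, and our multinomial theorem is proved by reduction to one of them. The Gaussian theorem starts from arbitrary statistics, and the existence of a limiting functional is part of its conclusion.

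Section 2 reviews ADMGs and scoring criteria. Section 3 states the uniqueness theorems, Section 4 applies them to ADMG models, and Section 5 treats the factorization. Section 6 discusses the scope of the results. The proofs are collected in the appendix.

## 2 Background

Throughout, $V$ is a finite set of at least two variables. Lowercase letters denote variables or singletons, and $AB$ abbreviates $A\cup B$.

### 2.1 Acyclic Directed Mixed Graphs

An ADMG $\mathcal G$ has directed and bi-directed edges and no directed cycle. Its *districts* are the connected components of its bi-directed part, and $\mathcal I(\mathcal G)$ is its set of *m*-separations. A *maximal ancestral graph* (MAG) is an ADMG in which no bi-directed edge joins a vertex to one of its ancestors, and every non-adjacent pair is *m*-separated by some set (Richardson and Spirtes, 2002). DAGs and bi-directed graphs are MAGs.

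**Definition** (*head and tail*). A non-empty set $H$ is a *head* if no member of $H$ is an ancestor of another, and $H$ lies in a single district $D$ of the subgraph induced by $H$ and its ancestors. Its *tail* is $(D\cup\mathrm{pa}(D))\setminus H$. The set of heads is denoted $\mathcal H(\mathcal G)$.

**Definition** (*m-connecting imset*). A set $S$ is *parameterizing* if $H\subseteq S\subseteq HT$ for some head $H$ with tail $T$; this head is unique. The other non-empty sets are *constrained*. The two collections are denoted $\mathcal M(\mathcal G)$ and $\mathcal N(\mathcal G)$. The *m-connecting imset* $m_{\mathcal G}$ equals 0 on constrained sets and 1 elsewhere.

Every vertex is a head. In a DAG there are no other heads, and the tails are the parent sets. In a bi-directed graph the heads are the connected sets, and the tails are empty.

### 2.2 Probabilistic Terms

Let $\mathcal I(P)$ be the set of conditional independences of $P$. We call $P$ *Markov* to $\mathcal G$ if $\mathcal I(\mathcal G)\subseteq\mathcal I(P)$, and *faithful* to $\mathcal G$ if equality holds. We call $P$ *generic* if it is faithful to a complete graph.

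The *Gaussian family* consists of the centered Gaussians with non-singular covariance. The *multinomial family* consists of the positive distributions on $(\mathbb Z/d\mathbb Z)^V$, for a fixed $d\ge2$. Generic distributions are dense in both.

For a positive density $f$ with margins $f_S$, define:

$$\phi_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\log f_R,\qquad D_S=\mathbb E\log\frac{f_S}{\prod_{v\in S}f_v},\qquad I_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}D_R .$$

Thus $I_S=\mathbb E\,\phi_S$ when $|S|\ge2$. Furthermore, define:

$$I_{H\mid T}=\sum_{H\subseteq S\subseteq HT}I_S=\sum_{R\subseteq H}(-1)^{|H\setminus R|}D_{RT},\qquad F_{\mathcal G}(P)=\sum_{N\in\mathcal N(\mathcal G)}I_N .$$

For a single vertex, $I_{b\mid C}$ is the mutual information $I(b;C)$. The sum of $I_{H\mid T}$ over the heads of $\mathcal G$ equals $D_V-F_{\mathcal G}(P)$.

The *unadjusted m-connecting factorization* is the almost-everywhere identity:

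$$\log f=\sum_{M\in\mathcal M(\mathcal G)}\phi_M,\qquad\text{equivalently}\qquad\sum_{N\in\mathcal N(\mathcal G)}\phi_N=0. \tag{1}$$

**Proposition 2.1** (Andrews et al., 2022). *Let $\mathcal G$ be an ADMG and let $P$ have a positive density.*

1. *If $P$ is Markov to $\mathcal G$, then (1) holds.*
2. *If $|V|\le5$, then the converse holds. Moreover, $\sum_{N\in\mathcal N(\mathcal G)}\phi_N$ is then a non-negative combination of terms $\log\frac{f_{abC}f_C}{f_{aC}f_{bC}}$.*

### 2.3 Scoring Criteria

A *score* assigns a real number $Q_n(\mathcal G)$ to each graph, given $n$ independent observations from $P$.

**Definition** (*decomposable score*). A score is *decomposable* if, up to a term that does not depend on the graph:

$$Q_n(\mathcal G)=\sum_{H\in\mathcal H(\mathcal G)}s_n\big(H\mid \mathrm{tail}_{\mathcal G}(H)\big),$$

where each $s_n(H\mid T)$ is a measurable function of the observations on $HT$.

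For DAGs this is the usual definition. The functions for different $n$, $H$ and $T$ may be unrelated. Every score of the form $\sum_S m_{\mathcal G}(S)\,w_n(S)$, with $w_n(S)$ computed from the observations on $S$, is decomposable.

Subtracting $s_n(v\mid\varnothing)$ from every $s_n(v\mid T)$ shifts all scores equally. We therefore assume throughout that $s_n(v\mid\varnothing)=0$.

**Definition** (*consistent and sound scores*). Fix a family of distributions and a class of graphs, and consider the requirement:

$$\Pr\big(Q_n(\mathcal G)>Q_n(\mathcal G')\big)\to1. \tag{2}$$

A score is *consistent* if (2) holds whenever $P$ is Markov to $\mathcal G$, and either $P$ is not Markov to $\mathcal G'$ or the model of $\mathcal G'$ has larger dimension. It is *sound* if (2) holds whenever $P$ is faithful to $\mathcal G$ and not Markov to $\mathcal G'$.

Soundness asks only that the true graph beat the incorrect ones. Every consistent score is sound. So is every score that agrees on Markov equivalent graphs and whose maximizers recover the true equivalence class under faithfulness.

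Our main example is the *unadjusted m-connecting score*:

$$Q_n^{\mathrm{MF}}(\mathcal G)=n\sum_{H\in\mathcal H(\mathcal G)}\hat I_{H\mid \mathrm{tail}(H)}-\tfrac12\dim(\mathcal G)\log n,$$

where $\hat I$ is evaluated at the unrestricted maximum likelihood estimate. It is decomposable because, in both families, the dimension is a sum over parameterizing sets (Richardson and Spirtes, 2002; Evans and Richardson, 2014).

## 3 Uniqueness of Decomposable Scores

### 3.1 Gaussian Models

**Definition** (*proper term*). For $C\ne\varnothing$, the term $s_n(b\mid C)$ is *proper* at $P$ if $bC\neq V$ and the margin $P_{bC}$ is faithful to a DAG on $bC$ in which $b$ has parents $C$.

At a generic distribution, every such term with $bC\ne V$ is proper.

**Theorem 3.1.** *Let $|V|\ge4$ and let $Q_n$ be a decomposable score that is sound for Gaussian DAG models. There are constants $c_n>0$ such that the following hold for every Gaussian $P$.*

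1. *For every proper term, $s_n(b\mid C)/c_n\to I(b;C)$ in probability.*
2. *If $Q_n$ is sound for Gaussian MAG models, then $s_n(H\mid T)/c_n\to I_{H\mid T}$ in probability whenever $HT\ne V$ and $P_{HT}$ is generic.*

In particular, let $P$ be generic, and let $\mathcal G,\mathcal G'$ be DAGs in which no vertex has all the others as parents. If $\hat\ell_n$ denotes the maximized log-likelihood, then:

$$\frac{Q_n(\mathcal G)-Q_n(\mathcal G')}{c_n}-\frac{\hat\ell_n(\mathcal G)-\hat\ell_n(\mathcal G')}{n}\longrightarrow0\quad\text{in probability}.$$

The exception $bC=V$ is needed. Adding $n\min_{u\ne v}\hat I(u;v\mid V\setminus uv)$ to those terms of the Bayesian information criterion preserves consistency. Either the addition is $O_p(1)$, or every correct DAG receives it.

Soundness compares graphs on a single data set, so the main task in the proof is to compare terms at unrelated distributions. Replacing a parent by a noisy copy must lower a term. Such a step can rotate the parent's noise through an angle $\theta$ while losing information of order only $\theta^2$. Many small steps therefore lead from any parent to any less informative one. Colliders then transfer the comparison from one child to another, so all terms are ordered by mutual information. Finally, comparing two orientations of a complete graph forces the scale to be linear.

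### 3.2 Multinomial Models

For multinomial models we assume that the local terms have continuous limits.

**Definition** (*regular score*). A decomposable score is *regular* if, for some constants $c_n>0$, each $s_n(H\mid T)/c_n$ converges in probability to a function $\sigma(H\mid T)$ of $P_{HT}$. These functions must extend continuously to the closed simplex, and some $\sigma(b\mid a)$ must not vanish identically.

**Theorem 3.2.** *Let $|V|\ge5$ and let $Q_n$ be a regular score that is consistent for multinomial DAG models. There is a constant $\kappa>0$ such that:*

1. *$\sigma(b\mid C)=\kappa\, I(b;C)$ whenever $|bC|\le|V|-2$;*
2. *if $Q_n$ is consistent for multinomial MAG models, then $\sigma(H\mid T)=\kappa\,I_{H\mid T}$ whenever $|HT|\le|V|-2$.*

## 4 Decomposable Scores for ADMG Models

### 4.1 The Five-variable Threshold

Section 3 leaves a single candidate, so it suffices to find a distribution at which that candidate fails. Andrews et al. (2022) observed that the imset associated with the bi-directed 6-cycle is not structural. We need this failure to be realized within each family.

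**Lemma 4.1.** *If $\mathcal G$ is the bi-directed 6-cycle, then the Gaussian and multinomial families each contain a generic $P$ with $F_{\mathcal G}(P)<0$.*

We now state the main theorem.

**Theorem 4.1.** *The following are equivalent:*

1. *$|V|\le5$;*
2. *some decomposable score is consistent for Gaussian ADMG models on $V$;*
3. *some decomposable score is sound for Gaussian MAG models on $V$;*
4. *some regular decomposable score is consistent for multinomial MAG models on $V$.*

The Gaussian proof uses only distributions that are faithful to DAGs. On six or more variables, every decomposable MAG score therefore misranks some pair of graphs even when there is no confounding.

The obstruction does disappear when dependence is weak.

**Proposition 4.1.** *For every $V$ there is a $\delta>0$ such that $Q_n^{\mathrm{MF}}$ is consistent for ADMG models over the Gaussians whose correlations all have absolute value less than $\delta$.*

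### 4.2 Linear Objectives

For DAGs, $F_{\mathcal G}(P)$ is an affine function of $m_{\mathcal G}$ that vanishes on correct graphs and is positive on incorrect ones. The correct graphs thus span a face of the characteristic imset polytope. For MAGs, the convex hulls of the correct and incorrect imsets can intersect.

**Theorem 4.2.** *There exist a finite set $V$, a non-singular Gaussian $P$, finitely many pairs of MAGs $\mathcal G_j,\mathcal G_j'$, and weights $\lambda_j>0$ such that:*

1. *$P$ is Markov to every $\mathcal G_j$ and to no $\mathcal G'_j$;*
2. *every head–tail pair has the same total weight among the $\mathcal G_j$ as among the $\mathcal G_j'$.*

*In particular, $\sum_j\lambda_j m_{\mathcal G_j}=\sum_j\lambda_j m_{\mathcal G'_j}$.*

Suppose a score on this $V$ is a sum over head–tail pairs, or is affine in $m_{\mathcal G}$. Then $\sum_j\lambda_j[Q_n(\mathcal G_j)-Q_n(\mathcal G'_j)]=0$ on every sample, so the score is inconsistent. This remains true if its coefficients depend on all of the data, or on $P$ itself.

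## 5 Necessity of the Adjustment Term

The failure of the score does not settle the status of the factorization. Equation (1) is a pointwise identity, which is much stronger than $F_{\mathcal G}(P)=0$. Andrews et al. (2022, Appendix B.1) left open whether it implies the global Markov property for every ADMG.

**Theorem 5.1.** *There exist a bi-directed graph $\mathcal G$ and a distribution $P$ with positive density such that (1) holds and $P$ is not Markov to $\mathcal G$.*

The construction starts from a functional of Kikuchi type, whose stationary points are familiar from generalized belief propagation (Yedidia et al., 2005). At such a point, the analogue of (1) holds up to an additive constant. We find two stationary points whose constants have opposite signs and mix them so that the constants cancel. Additive secret sharing then carries the mixture to a bi-directed graph.

## 6 Discussion

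Consistency and decomposability determine the leading term of a score. For DAGs, this shows that the use of the log-likelihood is forced. For ADMGs, it shows that the *m*-connecting score is the only possible extension to heads and tails, and that five variables is the exact limit of that approach. A consistent score on more variables must use more of the graph than individual head–tail pairs, as district scores and the scores of Andrews et al. (2022) and Hu and Evans (2024b) do. Otherwise, one must restrict the graphs or the distributions.

Several questions remain. We do not know whether regularity can be removed from Theorem 3.2. Soundness requires every graph in the true equivalence class to beat the incorrect graphs, so we do not treat scores under which only some member of the class does. We have not tried to minimize the number of variables in Theorems 4.2 and 5.1. Lastly, the example in Theorem 5.1 is neither Gaussian nor multinomial, and the status of (1) within those families is not settled here.

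## A Proofs

### A.1 Formal Comparisons

Assume $|V|\ge4$. We work in the linear span of infinitely many independent standard Gaussians, with covariance as the inner product. A *configuration* $X_S$ assigns linearly independent members of this space to the vertices of a set $S\subseteq V$.

A variable is *fresh* if it is non-zero and independent of everything introduced so far. Every auxiliary variable that we assign to a vertex will be given its own fresh component. This convention is needed only for Theorem 4.2.

Introduce a formal symbol $s(H\mid T)$ for each pair $(H,T)$ and each configuration on $HT$, with $s(v\mid\varnothing)=0$. The configuration will be clear from context. For a graph $\mathcal G$ on $S$ and a configuration $X_S$, let $Q(\mathcal G)$ be the sum of the symbols of its heads.

**Definition** (*basic difference*). The expression $Q(\mathcal G)-Q(\mathcal G')$ is a *basic difference* if $X_S$ is faithful to $\mathcal G$ and not Markov to $\mathcal G'$. We write $U\succ U'$ if $U-U'$ is a non-empty finite sum of positive multiples of basic differences.

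The graphs range over DAGs for part 1 of Theorem 3.1 and over MAGs for part 2. The relation $\succ$ is transitive, and such inequalities can be added and multiplied by positive numbers.

Now take $n$ independent copies of the whole Gaussian space and evaluate each symbol by $s_n$. Each expression $U$ becomes a random variable $U_n$. A basic difference on $S$ extends to one on $V$ by adding isolated vertices that carry independent variables. For a sound score, a union bound therefore gives:

$$U\succ U'\quad\Rightarrow\quad\Pr(U_n>U'_n)\to1. \tag{3}$$

### A.2 Faithful Extensions

The independence models of DAGs and of non-singular Gaussians are compositional graphoids. Each is therefore determined by its statements $i\perp j\mid K$ with $i$ and $j$ single vertices. Write $\Sigma_{ij\mid K}$ for a conditional covariance.

**Lemma A.1.** *Let $X_S$ be faithful to a DAG, let $\varnothing\ne C\subseteq S$ and $z\notin S$, and let $W$ be fresh. For a dense set of $(\beta,\tau)$ with $\tau\ne0$, adding $X_z=\sum_{c\in C}\beta_cX_c+\tau W$ gives a configuration faithful to the DAG extended by the edges $C\to z$.*

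*Proof.* The new configuration is Markov to the extended DAG, and statements that do not involve $z$ are unchanged.

Suppose $z$ and $i$ are *d*-connected given $K$. Then some $c\in C\setminus K$ equals $i$ or is *d*-connected to $i$ given $K$. Hence $\Sigma_{zi\mid K}=\sum_c\beta_c\Sigma_{ci\mid K}$ is a non-zero linear form in $\beta$. Choose $\beta$ outside the kernels of these finitely many forms.

Suppose $i$ and $j$ are *d*-connected given $Kz$. We have:

$$\Sigma_{ij\mid Kz}=\Sigma_{ij\mid K}-\Sigma_{iz\mid K}\Sigma_{jz\mid K}/\Sigma_{zz\mid K},$$

where only the denominator depends on $\tau$. If $\Sigma_{ij\mid K}\neq0$, this vanishes for at most one value of $\tau^2$. Otherwise $i$ and $j$ are *d*-separated by $K$. By composition and weak union, both are then *d*-connected to $z$ given $K$, so the expression is non-zero. ∎

For a proper term $s(b\mid C)$, we call the vertex $b$ together with the variable $X_b$ its *child*, and $I(b;C)>0$ its *information*.

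**Lemma A.2.** *For every proper term $U$, there are proper single-parent terms $U^+\succ U\succ U^-$ with the same child as $U$ and with information arbitrarily close to that of $U$.*

*Proof.* Let $U=s(b\mid C)$, with $X_{bC}$ faithful to $\mathcal D$, and pick $z\notin bC$. Form $\mathcal D^-$ from $\mathcal D$ by adding $C\to z$. Form $\mathcal D^+$ from $\mathcal D^-$ by making $z$ the only parent of $b$. Each of these graphs lacks an adjacency of the other, and:

$$Q(\mathcal D^-)-Q(\mathcal D^+)=s(b\mid C)-s(b\mid z).$$

Write $X_b=Y+R$, where $Y\ne0$ is the projection of $X_b$ on the span of $X_C$. Since $I(X_b;Y)=I(b;C)$, it suffices to find, for each of the two graphs, a faithful extension with $X_z$ arbitrarily close to $Y$. For $\mathcal D^-$ this is Lemma A.1.

For $\mathcal D^+$, let $W$ be fresh with the same variance as $R$, and set:

$$X_z=Y+tR+\sqrt{t(1-t)}\,W,\qquad0<t<1.$$

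Then $X_b-X_z$ is independent of $X_{zC}$, so the configuration is Markov to $\mathcal D^+$. The covariance matrix of $X_{zC}$ is affine in $t$ and equals that of $X_{bC}$ at $t=1$. Thus, for all but finitely many $t$, the statements within $zC$ agree with those of $\mathcal D^+$. The statements within $bC$ also agree, since projecting $z$ out of $\mathcal D^+$ gives $\mathcal D$.

It remains to check statements that involve both $b$ and $z$. In both the graph and the distribution, $b\perp z\mid K$ always fails and $b\perp C\mid z$ holds. The latter gives $b\perp i\mid Kz$ and, by the graphoid axioms:

$$i\perp j\mid Kbz\iff i\perp j\mid Kz,\qquad\qquad z\perp i\mid Kb\iff z\perp i\mid K .$$

So the extension is faithful. Finally, $X_z\to Y$ as $t\to0$. ∎

Comparing a single edge with the empty graph shows that every proper single-parent term is $\succ0$. By Lemma A.2, so is every proper term.

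### A.3 Ordering the Local Terms

**Lemma A.3.** *If the proper terms $U$ and $U'$ have the same child and $U$ has greater information, then $U\succ U'$.*

*Proof.* By Lemma A.2 we may assume that each term has one parent. The two parents are non-zero multiples of $X_b+Z$ and $X_b+Z'$, where $Z$ and $Z'$ are orthogonal to $X_b$ and $0<\|Z\|<\|Z'\|$.

*Case 1: $Z'-Z$ is orthogonal to $Z$, and the parents occupy distinct vertices $a$ and $a'$.* The three variables form a Markov chain with non-zero correlations, which is faithful to $b\leftarrow a\to a'$. Comparing with $a\to a'\to b$ gives $U\succ U'$.

*Case 2: $\langle Z,Z'\rangle>\|Z\|^2$.* Let $Z''=Z+W$, where $W$ is fresh and $\|W\|^2=\langle Z,Z'\rangle-\|Z\|^2$. Then $Z''-Z$ is orthogonal to $Z$, and $Z'-Z''$ is non-zero and orthogonal to $Z''$. Assign $X_b+Z''$ to a vertex other than $b$ and those of the two parents, and apply Case 1 twice.

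*General case.* In a plane that contains $Z$ and $Z'$ and is orthogonal to $X_b$, choose $Z=Z_0,\dots,Z_k=Z'$ with lengths in geometric progression and consecutive angles at most $\pi/k$. For large $k$:

$$\frac{\langle Z_j,Z_{j+1}\rangle}{\|Z_j\|^2}\ge\left(\frac{\|Z'\|}{\|Z\|}\right)^{1/k}\cos\frac\pi k>1 .$$

These strict inequalities persist when the intermediate $Z_j$ are given small fresh components. Apply Case 2 to each step. ∎

Next, let $X_a$ and $X_z$ be independent and both correlated with $X_b$. Such a configuration is faithful to $a\to b\leftarrow z$. Comparing with $z\to b\to a$ gives:

$$s(b\mid az)\succ s(b\mid z)+s(a\mid b), \tag{4}$$

where all three terms are proper.

**Lemma A.4.** *If the proper terms $U$ and $U'$ have information $t>t'$, then $U\succ U'$.*

*Proof.* We first move the child by one step. Suppose $U$ has child $X_b$, and let $X_a$ satisfy $a\ne b$ and $0<I(a;b)<t$. Put $X_z=\varepsilon R+W$, where $R$ is the residual of $X_b$ given $X_a$ and $W$ is fresh. For small $\varepsilon>0$ we have $I(b;az)<t$. Lemma A.3 and (4) then give:

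$$U\succ s(b\mid az)\succ s(a\mid b). \tag{5}$$

For the general statement, insert the term of a fresh pair whose information lies between $t'$ and $t$. By transitivity, we may then assume that the children of $U$ and $U'$ are orthogonal.

Two variables at angle $\theta\in(0,\pi/2)$ have mutual information $-\log\sin\theta$. Let $\alpha<\alpha'$ be the angles corresponding to $t$ and $t'$. Divide the quarter circle between the directions of the two children into $m$ arcs of equal length $\delta<\alpha$, and choose:

$$\alpha<\theta_1<\dots<\theta_{2m}<\min(\alpha',\alpha+\delta).$$

On the $j$th arc, erect a spherical triangle whose other sides are $\theta_{2j-1}$ and $\theta_{2j}$, using a fresh direction for its apex. This is possible because the triangle inequalities hold strictly.

We obtain variables $Y_0,\dots,Y_{2m}$ leading from the child of $U$ to the child of $U'$, with:

$$t>I(Y_0;Y_1)>\dots>I(Y_{2m-1};Y_{2m})>t'.$$

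These inequalities persist when the intermediate variables are given small fresh components. Assign vertices so that consecutive ones differ. Applying (5) repeatedly, and Lemma A.3 at the end, gives:

$$U\succ s(Y_1\mid Y_0)\succ\dots\succ s(Y_{2m}\mid Y_{2m-1})\succ U'.\qquad∎$$

For each rational $t>0$, fix a fresh pair with mutual information $t$, and let $\psi(t)$ be its single-parent term. All arguments of $\psi$ below are rational.

**Lemma A.5.** *Let $X_S$ be generic, with $\varnothing\ne S\ne V$, and let $\mathcal K,\mathcal K'$ be complete graphs on $S$ from the class under consideration. Then $Q(\mathcal K)+\psi(\varepsilon)\succ Q(\mathcal K')$ for every $\varepsilon>0$.*

*Proof.* Pick $v\in S$ and $w\notin S$. Adding $v\to w$ to $\mathcal K$ adds the single term $s(w\mid v)$. The only elementary separations of the new graph are $w\perp i\mid K$ with $v\in K$, exactly as when $\mathcal K$ is a DAG. By Lemma A.1, there is therefore a faithful extension with $I(w;v)<\varepsilon$.

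This extension is not Markov to $\mathcal K'$ with $w$ added as an isolated vertex. Hence $Q(\mathcal K)+s(w\mid v)\succ Q(\mathcal K')$, and Lemma A.4 completes the proof. ∎

### A.4 Proof of Theorem 3.1

Let $c=\psi(1)$. Write $U\precsim U'$ if $U\prec U'+\eta c$ for every $\eta>0$, and write $U\simeq U'$ if this holds in both directions.

*Small terms are negligible.* Given $t$, apply (4) to a fresh triple with $I(b;az)<t$. By Lemma A.4, $\psi(t)\succ2\psi(\varepsilon)$ for all sufficiently small $\varepsilon$. By iteration, for every $\eta>0$ there is an $\varepsilon$ with $\psi(\varepsilon)\prec\eta c$.

*The scale is additive.* For a triple $X_{zab}$, the correlations of $a$ and $b$ with $z$ and their partial correlation given $z$ vary freely. So for any $x',y'>0$ there is a fresh generic triple in which, to any desired accuracy:

$$I(a;z)\approx x',\qquad I(b;z)\approx0,\qquad I(b;za)\approx y',\qquad I(a;zb)\approx x'+y'.$$

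Lemma A.5 compares $s(a\mid z)+s(b\mid za)$ with $s(b\mid z)+s(a\mid zb)$ in both directions.

If $t<x+y$, choose $x'<x$ and $y'<y$ with $x'+y'>t$. Lemma A.4 then gives $\psi(t)\prec\psi(x)+\psi(y)+\psi(\varepsilon)$. If $t>x+y$, choose $x'>x$ and $y'>y$ with $x'+y'<t$. This gives $\psi(x)+\psi(y)\prec\psi(t)+2\psi(\varepsilon)$. Since $\varepsilon$ is arbitrary:

$$t<x+y\ \Rightarrow\ \psi(t)\precsim\psi(x)+\psi(y),\qquad t>x+y\ \Rightarrow\ \psi(x)+\psi(y)\precsim\psi(t).$$

By induction on $k$, we have $\psi(t)\precsim k\psi(u)$ when $t<ku$, and $k\psi(u)\precsim\psi(t)$ when $t>ku$.

Let $j$ and $k$ be positive integers. If $t<j/k$, choosing $t/j<u<1/k$ gives $k\psi(t)\precsim jk\,\psi(u)\precsim jc$. If $t>j/k$, choosing $1/k<u<t/j$ gives the reverse inequalities. Hence $\psi(t)\simeq tc$. By Lemma A.4, every proper term satisfies:

$$s(b\mid C)\simeq I(b;C)\,c. \tag{6}$$

*Larger heads.* Let $X_{HT}$ be generic, with $HT\neq V$. For $R\subseteq H$, let $\mathcal K_R$ consist of a fixed complete DAG on $T$, all edges $T\to R$, and all bi-directed edges within $R$. This is a complete MAG, and:

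$$Q(\mathcal K_R)=Q(\mathcal K_\varnothing)+\sum_{\varnothing\ne R'\subseteq R}s(R'\mid T).$$

By (6) and the chain rule, a complete DAG on $RT$ has score $\simeq D_{RT}\,c$. By Lemma A.5, so does $\mathcal K_R$. Möbius inversion gives:

$$s(H\mid T)=\sum_{R\subseteq H}(-1)^{|H\setminus R|}Q(\mathcal K_R)\simeq I_{H\mid T}\,c. \tag{7}$$

*The normalizing constants.* Let $\gamma_n$ be the random variable corresponding to $c$; its law does not depend on $P$. By (3), (6) and (7), we have $\Pr(\gamma_n>0)\to1$, and the theorem holds with $\gamma_n$ in place of $c_n$.

Apply this conclusion to an independent copy of the reference pair. We obtain an independent copy $\gamma_n'$ of $\gamma_n$ with $\gamma_n'/\gamma_n\to1$ in probability. Let $c_n$ be a median of $\gamma_n$, which is positive for large $n$. For $0<\eta<1$, independence gives:

$$\tfrac12\Pr\big(\gamma_n\ge(1+\eta)c_n\big)\le\Pr\big(\gamma_n\ge(1+\eta)\gamma'_n\big)\to0 .$$

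The event $\gamma_n\le(1-\eta)c_n$ is handled in the same way. Thus $\gamma_n/c_n\to1$ in probability. ∎

### A.5 Proof of Theorem 3.2

Let $p=|V|$. Compare a complete DAG on $abC$, in which $b$ comes last, with the same DAG without $a\to b$. Consistency gives $\sigma(b\mid aC)\ge\sigma(b\mid C)$ at positive distributions where $a\perp b\mid C$ fails, and the reverse inequality where it holds. By continuity, for all distributions:

$$\sigma(b\mid aC)\ge\sigma(b\mid C),\quad\text{with equality if }a\perp b\mid C. \tag{8}$$

Next, use the comparison in Lemma A.5 and let the dependence of $w$ on $v$ tend to zero. It follows that all complete graphs on a set $S\ne V$ have the same limiting score, which we denote $\mu(S)$. In particular, $\sigma(b\mid C)=\mu(bC)-\mu(C)$ when $bC\ne V$.

*Constructing an entropy.* For a random variable $X$, let $e(X)$ be the value of $\sigma(b\mid a)$ when $X_a=X_b=X$. Applying (8) to three copies of $X$ shows that this value does not depend on $a$. Since $\sigma(b\mid a)=\sigma(a\mid b)$, it does not depend on $b$ either. Define $h(S)=\sum_{v\in S}e(X_v)-\mu(S)$, so that:

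$$h(bC)-h(C)=e(X_b)-\sigma(b\mid C)\qquad(bC\ne V). \tag{9}$$

Suppose $X_b$ is a function of $X_C$, and place a copy of $X_b$ at a vertex $z\notin bC$. By (8), $\sigma(b\mid C)=\sigma(b\mid Cz)=\sigma(b\mid z)=e(X_b)$. Hence $h(bC)=h(C)$.

When $|S|\le p-2$, we can therefore add a determined variable at a free vertex and then delete another determined variable, without changing $h$. Such moves relabel the vertices. They also transpose any two cells of the table that differ in one coordinate, and these transpositions generate all permutations of the cells. Constant variables may be added freely.

Consequently, $h(S)=\mathsf h(\pi)$ depends only on the list $\pi$ of cell probabilities. The function $\mathsf h$ is continuous, symmetric and unaffected by zeros, and it is defined on lists with up to $d^{p-2}\ge8$ entries.

*Splitting a cell.* Suppose $\pi$ has fewer than $d^{p-2}$ entries. We claim that splitting an entry $u$ into $ut$ and $u(1-t)$ increases $\mathsf h$ by:

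$$K(u,t)=\mathsf h\big(ut,\,u(1-t),\,1-u\big)-\mathsf h(u,\,1-u).$$

Encode $\pi$ by $X_C$, with $|C|=p-2$, so that the cell $E$ of mass $u$ has an empty neighbor in some coordinate $a\in C$. Let $E'\subseteq E$ have probability $ut$. At the two remaining vertices, set $X_z=1_E$, and set $X_b=X_a$ except on $E'$, where $X_b$ takes the neighbor's value.

Then $X_a$ is a function of $X_{bC\setminus a}$, which encodes the split list. The increase is therefore $h(bC)-h(C)$. Since $b\perp z\mid C$ and $b\perp C\setminus a\mid az$, equations (8) and (9) show that it equals $h(baz)-h(az)$.

In this last expression we may replace $X_b$ by $1_{E'}$, because the list of cell probabilities is unchanged and $3\le p-2$. After the replacement, $b\perp a\mid z$. So the increase equals $h(bz)-h(z)=K(u,t)$, as claimed.

*Identifying the entropy.* Let $g(t)=\mathsf h(t,1-t)$. By (8) and (9), adjoining an independent Bernoulli($t$) variable to a list $(u_1,u_2,u_3)$ increases $\mathsf h$ by $g(t)$. Splitting the three entries in turn gives $\sum_iK(u_i,t)=g(t)$. Since $K(0,t)=0$, the function $K(\cdot,t)$ is additive, and continuity gives $K(u,t)=u\,g(t)$.

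The symmetry of $\mathsf h(x,y,1-x-y)$ now yields, for $x,y\in[0,1)$ with $x+y\le1$:

$$g(x)+(1-x)\,g\!\left(\frac y{1-x}\right)=g(y)+(1-y)\,g\!\left(\frac x{1-y}\right).$$

Every continuous solution with $g(t)=g(1-t)$ and $g(0)=0$ is a constant multiple $\kappa$ of the binary entropy (Tverberg, 1958). By repeated splitting, $\mathsf h$ is $\kappa$ times the Shannon entropy. Hence $\mu(S)=\kappa D_S$ for $|S|\le p-2$, and (8) and regularity give $\kappa>0$. This proves part 1. Part 2 follows from the Möbius inversion in (7). ∎

### A.6 Proofs for Section 4

**Proof of Lemma 4.1.** Number the cycle $1,\dots,6$, and set:

$$X_1=X_2=\xi,\qquad X_3=X_4=\zeta,\qquad X_5=X_6=\xi+\zeta .$$

Let $r(S)$ be the number of the pairs $12,34,56$ that $S$ meets, truncated at two.

If $\xi$ and $\zeta$ are independent and uniform modulo $d$, then $D_S=(|S|-r(S))L$ with $L=\log d$. If they are independent standard Gaussians, add independent noise of variance $\varepsilon$ to each $X_v$. The same formula then holds up to $O(1)$ as $\varepsilon\to0$, with $L=\frac12\log(1/\varepsilon)$.

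For $|N|\ge2$, the coefficient of $L$ in $I_N$ is:

$$\sum_{R\subseteq N}(-1)^{|N\setminus R|}\big(2-r(R)\big)=(-1)^{|N|}\big(2-|N|+k(N)\big),$$

where $k(N)$ counts the pairs $12,34,56$ contained in $N$. The constrained sets are the disconnected ones, and they contribute as follows.

| Size | Number of sets | Values of $k(N)$ | Total coefficient |
|---|---|---|---|
| 2 | 9 | all 0 | $0$ |
| 3 | 14 | six equal 1, eight equal 0 | $8$ |
| 4 | 9 | all 1 | $-9$ |

Thus $F_{\mathcal G}=-\log d$ in the discrete case, and $F_{\mathcal G}\to-\infty$ in the Gaussian case. By continuity, $F_{\mathcal G}$ remains negative at nearby generic members of the family. ∎

**Proof of Theorem 4.1.** Let $|V|\le5$. By Proposition 2.1, $F_{\mathcal G}\ge0$ on both families, with equality exactly at the Markov distributions. Up to a term that does not depend on the graph:

$$Q_n^{\mathrm{MF}}(\mathcal G)=-nF_{\mathcal G}(\hat P)-\tfrac12\dim(\mathcal G)\log n .$$

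If $P$ is not Markov to $\mathcal G$, then $F_{\mathcal G}(\hat P)$ converges to a positive constant. If $P$ is Markov to $\mathcal G$, then the smooth function $F_{\mathcal G}$ attains its minimum of zero at $P$, so $nF_{\mathcal G}(\hat P)=O_p(1)$. Hence $Q_n^{\mathrm{MF}}$ is consistent, and in the multinomial case it is regular with $c_n=n$. So statement 1 implies statements 2 and 4. Statement 2 implies statement 3 by definition.

Now let $|V|\ge6$. On six of the vertices, let $\mathcal G$ be the bi-directed cycle, let $\mathcal K$ be the complete bi-directed graph, and let $P$ be as in Lemma 4.1. Let the other vertices be isolated and carry independent variables. Then $P$ is faithful to $\mathcal K$ and not Markov to $\mathcal G$, while:

$$Q_n(\mathcal K)-Q_n(\mathcal G)=\sum_N s_n(N\mid\varnothing), \tag{10}$$

where $N$ ranges over the disconnected subsets of the cycle. These sets have at most four elements.

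Under statement 3 or 4, Theorem 3.1 or 3.2 shows that (10), divided by $c_n$, converges in probability to a positive multiple of $\sum_NI_N<0$. This contradicts (2). ∎

**Proof of Proposition 4.1.** Split the entries of the covariance matrix $\Sigma$ into $y$, indexed by the constrained pairs, and the remaining entries $z$. The Gaussian model of $\mathcal G$ is a smooth manifold through the identity matrix, with the same dimension as $z$ (Richardson and Spirtes, 2002).

Near the identity, $D_S$ equals $\frac12\sum_{\{a,b\}\subseteq S}\Sigma_{ab}^2$ up to third-order terms. Hence $F_{\mathcal G}$ equals $\frac12\|y\|^2$ up to third-order terms. So $F_{\mathcal G}$ is locally strictly convex in $y$, and by the implicit function theorem its minimizers form the graph of a smooth function $y(z)$.

At a Markov distribution, (1) gives $F_{\mathcal G}=0$ and $dF_{\mathcal G}=\int(\sum_N\phi_N)\,df=0$. Near the identity, the model is therefore contained in the graph of $y(z)$. The two have the same dimension, so they coincide on a smaller neighborhood. On that neighborhood, $F_{\mathcal G}\ge0$, with equality exactly on the model.

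There are finitely many graphs, and $F_{\mathcal G}$ depends only on the correlations. Consistency now follows as in the first part of the proof of Theorem 4.1. ∎

**Proof of Theorem 4.2.** Run the formal argument of Sections A.1–A.4 with six vertices, starting from the Gaussian configuration of Lemma 4.1. Let $U$ be the basic difference corresponding to (10). By (7), $U\prec-\eta c$ for some $\eta>0$. Since $U\succ0$ and $c\succ0$, we obtain $0\succ0$. In other words, a non-empty finite combination of basic differences, with coefficients $\lambda_j>0$, vanishes identically.

Only finitely many Gaussian variables occur in this combination. Each auxiliary variable was given its own fresh component, so these variables are linearly independent. Take them as a new vertex set $V$, and let $P$ be their joint law.

Forgetting the six original labels turns each symbol into a pair of disjoint subsets of $V$, and the combination still vanishes. Its $j$th difference compares two MAGs on a subset $S_j\subseteq V$. The margin $P_{S_j}$ is Markov to the first and not to the second.

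Extend both graphs by adding the vertices of $V\setminus S_j$ one at a time, each as a child of all the vertices already present. This gives MAGs $\mathcal G_j$ and $\mathcal G_j'$, and it adds the same heads and tails to both. By the ordered local Markov property (Richardson, 2003), $P$ is Markov to an extended graph exactly when $P_{S_j}$ is Markov to the original one. This proves part 1.

The vanishing combination gives part 2 for every pair other than those of the form $(v,\varnothing)$. For these it follows because each vertex is a head, with exactly one tail, in every graph. Summing over the pairs with $H\subseteq S\subseteq HT$ gives the identity for the imsets. ∎

### A.7 Proof of Theorem 5.1

*Two stationary points.* Let $\Lambda=\mathbb F_3^m$ and $k=3^m$, where $m\ge3$ is chosen below. Let $\Delta$ consist of the subsets of $\Lambda$ that have at most four points and lie in an affine plane.

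Let $g^\rho$ be the density of a Gaussian vector indexed by $\Lambda$, with unit variances and all correlations equal to $\rho\in[0,1)$, relative to the standard Gaussian measure. Let $\phi^\rho_J$ be its interaction terms, and define:

$$\Phi_\rho=\sum_{J\in\Delta}\phi^\rho_J,\qquad F(\rho)=\mathbb E_\rho\,\Phi_\rho .$$

There are integers $u_J$, not depending on $\rho$, such that $\Phi_\rho=\sum_Ju_J\log g_J^\rho$. Therefore:

$$\Phi_\rho(y)=\tfrac12y^\top Ay+F(\rho),\qquad A=\sum_Ju_J\big(\mathrm{Id}_J-\Sigma_J^{-1}\big),\qquad F(\rho)=-\tfrac12\sum_Ju_J\log\det\Sigma_J,$$

where each block is padded with zeros.

The affine group preserves $\Delta$ and is doubly transitive on $\Lambda$. So $A$ has a constant diagonal entry $\alpha$ and a constant off-diagonal entry $\beta$. Differentiating the log-determinants gives $F'(\rho)=\binom k2\beta$. Moreover, $\mathrm{tr}(A\Sigma)=0$, which gives $\alpha=-(k-1)\rho\beta$. Hence:

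$$F'(\rho)=0\quad\Rightarrow\quad\Phi_\rho\equiv F(\rho). \tag{11}$$

Put $t=\rho/(1-\rho)$. The interaction information of $r\ge2$ coordinates is:

$$I_r=-\tfrac12\sum_{j=0}^r(-1)^{r-j}\binom rj\log(1+jt).$$

Each pair of points lies in $k-2$ triples. It also lies in $(k-3)/6$ planes, and hence in $\binom72(k-3)/6$ coplanar quadruples. Thus:

$$F\Big/\binom k2=I_2+\frac{k-2}{3}\,I_3+\frac{7(k-3)}{12}\,I_4 .$$

As $t\to0$, we have $I_2\sim t^2/2$, $I_3\sim-t^3$ and $I_4\sim3t^4$. Fix $t_0>0$ at which $I_3/3+7I_4/12<0$, and choose $m$ large enough that $F<0$ at $t_0$. For this $m$, the function $F$ vanishes at zero and is positive for small $t>0$.

As $t\to\infty$, we have $I_r=\frac12(-1)^r\log t+O(1)$. So $F/\binom k2=\frac{3k-1}{24}\log t+O(1)$, which tends to infinity. It follows that $F$ has stationary points $\rho_+,\rho_-\in(0,1)$ with values $F_+>0>F_-$.

*Mixing.* Apply the normal distribution function to each coordinate, so that $g^{\rho_\pm}$ become positive densities on the unit cube. Since $e^{-F_+}<1<e^{-F_-}$, there is a $\theta\in(0,1)$ with $\theta e^{-F_+}+(1-\theta)e^{-F_-}=1$. Add a coordinate $y_*\in[0,1)$ and define the density:

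$$g(y_*,y)=\begin{cases}e^{-F_+}\,g^{\rho_+}(y)&y_*<\theta;\\ e^{-F_-}\,g^{\rho_-}(y)&y_*\ge\theta.\end{cases}$$

*The graph.* Let $\Gamma$ be the vertex set of a hypercube with one direction for each maximal member $B$ of $\Delta$. For each cube edge $e$ in direction $B$ and each $i\in\Lambda\setminus B$, add a vertex $(e,i)$. Join it by bi-directed edges to the two ends of $e$. The graph $\mathcal G$ has no other edges.

For $J\subseteq\Lambda$, let $S_J$ consist of $\Gamma$ and all the vertices $(e,i)$ with $i\in J$. These sets are distinct. The set $S_J$ is connected exactly when every direction of the cube can be crossed, that is, when $J$ is contained in no maximal member of $\Delta$. Hence:

$$S_J\in\mathcal N(\mathcal G)\iff J\in\Delta. \tag{12}$$

*The distribution.* Put $S_*=\Gamma$. For each $i\in\Lambda\cup\{*\}$, give every vertex $v\in S_i$ a coordinate $x_{v,i}\in\mathbb R/\mathbb Z$. Let $y_i=\sum_{v\in S_i}x_{v,i}$, and let $P$ have density $f(x)=g(y_*,y)$ with respect to the uniform measure.

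Under the uniform measure, conditioning on $x_T$ determines the $y_i$ with $S_i\subseteq T$ and leaves the others independent and uniform. So $f_T=1$ unless $\Gamma\subseteq T$, in which case:

$$\log f_T=-F_\pm+\sum_{J\ne\varnothing:\ S_J\subseteq T}\phi_J^{\rho_\pm}(y),$$

where the sign is determined by $y_*$.

By the uniqueness of Möbius inversion, the only non-zero interaction terms of $f$ are $\phi_\Gamma=-F_\pm$ and $\phi_{S_J}=\phi_J^{\rho_\pm}$ for $J\neq\varnothing$. By (11) and (12):

$$\sum_{N\in\mathcal N(\mathcal G)}\phi_N=-F_\pm+\Phi_{\rho_\pm}=0 .$$

Thus (1) holds. However, no two vertices of $\Gamma$ are adjacent, so the global Markov property would make them mutually independent. Each of them has density 1, whereas $f_\Gamma=e^{-F_\pm}\ne1$. Therefore $P$ is not Markov to $\mathcal G$. ∎
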